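# Oracle Complexity of Randomized Methods for Monotone Finite-Sum Equilibrium Problems in Hadamard Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study equilibrium problems in Hadamard spaces whose bifunction is the mean of $N$ summands. The summands are convex and lower semicontinuous in the second argument and satisfy a mean-square Lipschitz condition with constant $L$. An oracle call returns one summand with its first argument fixed. Auxiliary convex minimization problems are solved exactly and are not counted. For monotone problems with a solution within distance $R$ of the starting point, we determine how many calls a randomized algorithm needs to reach expected residual $\varepsilon$. In the worst case over all Hadamard spaces this number is of order $N\log\kappa+\sqrt N\,\kappa$, provided $\kappa=LR/\varepsilon$ exceeds an absolute constant. The upper bound comes from a variance-reduced method that uses only proximal steps and geodesic midpoints. The lower bound holds for all randomized algorithms. Its logarithmic factor is absent for Euclidean variational inequalities.

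**Keywords**

Equilibrium problems, Hadamard space, randomized algorithm, variance reduction, regularization, oracle complexity, lower bounds

## 1. Introduction

Minimization problems, minimax problems, variational inequalities and Nash games have a common formulation as the equilibrium problem [2]

$$\text{find } x\in C:\quad F(x,y)\ge 0\quad \forall y\in C, \tag{1}$$

where $F(x,x)=0$. A standard tool for solving it is the extraproximal method [3]

$$y_n=\operatorname{prox}_{\lambda F(x_n,\cdot)}x_n,\qquad x_{n+1}=\operatorname{prox}_{\lambda F(y_n,\cdot)}x_n .$$

These formulas make sense in any Hadamard space, and convergence in that setting was proved in [4]. Semenov and Vedel [1] studied adaptive and regularized variants and proposed the construction of randomized versions as a further task.

Randomization is most natural when

$$F=\frac1N\sum_{i=1}^N F_i, \tag{2}$$

because each extraproximal step then evaluates all $N$ summands. For Euclidean variational inequalities, variance reduction saves a factor of up to $\sqrt N$ [6–9]. Write $\kappa=LR/\varepsilon$, where $L$ is the mean-square Lipschitz constant, $R$ bounds the distance to a solution and $\varepsilon$ is the required residual. Zhou [11] recently obtained the bound $O(N+\sqrt N\kappa)$ and showed it to be optimal among linear-span algorithms; see also [10].

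The usual variance-reduced estimator, written for bifunctions, is

$$F(w,\cdot)+F_i(x,\cdot)-F_i(w,\cdot). \tag{3}$$

For a variational inequality this function is affine. In general it is not convex, and a Hadamard space may have no nonconstant affine functions by which to replace its terms. On manifolds one can use parallel transport, but the guarantees for Riemannian variance reduction [12] and for the stochastic Riemannian extragradient method [13] depend on a lower curvature bound. The implicit minimax methods of [14] largely remove this dependence, but they are deterministic. In general Hadamard spaces, the randomized proximal and subgradient methods of [15–17] treat minimization, and the known complexity bounds for them in the convex case are of order $\varepsilon^{-2}$ [16].

In this paper we determine the randomized oracle complexity of monotone problems (1), (2) in Hadamard spaces. We assume that the $F_i$ are convex and lower semicontinuous in the second argument and mean-square Lipschitz. One call returns one function $F_i(x,\cdot)$, and computations with functions already obtained are not counted. For $\kappa$ above an absolute constant, the worst-case number of calls is

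$$\Theta\big(N\log\kappa+\sqrt N\,\kappa\big). \tag{4}$$

Methods that only use whole functions $F(x,\cdot)$ need order $N\kappa$ calls. So the saving of $\sqrt N$ requires neither a linear structure nor a lower curvature bound. However, the Euclidean bound itself fails, since the term $N$ must be replaced by $N\log\kappa$. We also prove that our basic algorithm converges weakly almost surely for solvable pseudomonotone problems, under the semicontinuity assumption of [1].

Several ideas come from earlier work. We store one model for each summand, as in the minimization methods MISO and Finito [18, 19], and we move the proximal center toward the iterate, as in Malitsky's golden ratio algorithm [20]. Increasing the regularization to obtain a small residual follows [21, 22]. The lower bounds hide information in the branching of the space, in the spirit of [23, 24]. They also use direct sums [25], orthoscheme complexes [26] and pointer chasing [27].

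## 2. Preliminaries

The facts recalled here can be found in [5, 28]. A Hadamard space is a complete geodesic space $(X,d)$ in which

$$d^2(tx\oplus(1-t)y,z)\le t\,d^2(x,z)+(1-t)\,d^2(y,z)-t(1-t)\,d^2(x,y). \tag{5}$$

Here $tx\oplus(1-t)y$ is the point of the geodesic $[x,y]$ at distance $t\,d(x,y)$ from $y$. Any four points satisfy

$$d^2(x',b)+d^2(x,b')-d^2(x,b)-d^2(x',b')\le 2\,d(x,x')\,d(b,b'). \tag{6}$$

Closed convex subsets and finite $\ell_2$-products of Hadamard spaces are Hadamard spaces. By Reshetnyak's theorem, so is the result of gluing two of them along isometric closed convex subsets.

A bounded sequence converges weakly to $x$ if $x$ is the asymptotic center of each of its subsequences. A bounded sequence in a closed convex set has a weak cluster point, and all its weak cluster points lie in that set. By Opial's argument, it converges weakly if $\lim_n d(x_n,z)$ exists for each weak cluster point $z$.

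We call a function $\gamma$-strongly convex if it satisfies the convexity inequality with the additional term $-\frac\gamma2t(1-t)d^2(x,y)$. A lower semicontinuous $\gamma$-strongly convex function $\Phi$ on a closed convex set $C$ has a unique minimizer $x$, and

$$\Phi(y)\ge\Phi(x)+\tfrac\gamma2d^2(x,y)\quad\forall y\in C. \tag{7}$$

For convex lower semicontinuous $\varphi:C\to\mathbb R$, the point $\operatorname{prox}_\varphi a$ is the minimizer of $\varphi+\frac12d^2(\cdot,a)$ on $C$. We write $\|h\|$ for the Lipschitz constant of a function $h$ on $C$, and $\|\xi\|_2=(\mathbb E\xi^2)^{1/2}$ for a random variable $\xi$.

**Lemma 1.** Let $x=\operatorname{prox}_\varphi a$ and $x'=\operatorname{prox}_\psi a$. Then

$$\varphi(y)-\varphi(x)\ge-d(x,a)\,d(x,y)\quad\forall y\in C,\qquad d(x,x')\le\|\varphi-\psi\|.$$

**Proof.** The first inequality follows from (7) and $d(y,a)\le d(x,a)+d(x,y)$. Adding the inequalities (7) for the two minimization problems gives $d^2(x,x')\le(\varphi-\psi)(x')-(\varphi-\psi)(x)$, which implies the second. ■

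## 3. Finite-sum equilibrium problems in Hadamard space

Let $C$ be a nonempty closed convex subset of a Hadamard space. We consider (1), (2) with $F_i:C\times C\to\mathbb R$ under the following conditions:

1. $F_i(x,x)=0$ for all $x\in C$;
2. the functions $F_i(x,\cdot)$ are convex and lower semicontinuous;
3. for some $L>0$ and all $x,x'\in C$,
$$\frac1N\sum_{i=1}^N\|F_i(x,\cdot)-F_i(x',\cdot)\|^2\le L^2d^2(x,x');$$
4. $F$ is monotone, that is, $F(x,y)+F(y,x)\le0$ for all $x,y\in C$.

The summands need not be monotone, and the functions $F_i(x,\cdot)$ need not be Lipschitz. We denote the solution set by $S$.

**Remark 1.** Condition 3 gives $\|F(x,\cdot)-F(x',\cdot)\|\le L\,d(x,x')$. It therefore implies the Lipschitz-type condition of [1], with both constants equal to $L/2$. For $F_i(x,y)=\langle A_ix,y-x\rangle$ in a Hilbert space, it follows from the usual assumption $\frac1N\sum_i|A_ix-A_ix'|^2\le L^2|x-x'|^2$.

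We measure accuracy by the residual

$$r(x)=r_F(x)=\inf\{\alpha\ge0:\ F(x,y)\ge-\alpha\,d(x,y)\ \ \forall y\in C\}\in[0,+\infty].$$

It vanishes exactly on $S$. For a variational inequality it is the distance from $-Ax$ to the normal cone of $C$ at $x$. Under condition 4,

$$F(y,x)\le r(x)\,d(x,y)\quad\forall y\in C. \tag{8}$$

In particular, for a minimax problem on a bounded set the duality gap is at most $r(x)\operatorname{diam}C$.

An *oracle call* at $(i,x)$ returns the function $F_i(x,\cdot)$. For a variational inequality this is one evaluation of $A_ix$. An algorithm knows $C$, $N$, $L$, a starting point $c_0\in C$ and a number $R>0$. It chooses its calls and its output $\hat x\in C$ using the previous answers and random bits, with no other restriction.

Let $\operatorname{Comp}(N,\kappa)$ be the least $n$ with the following property. For all $C,c_0,L,R$, some algorithm making at most $n$ calls achieves $\mathbb E\,r(\hat x)\le LR/\kappa$ on every problem that satisfies conditions 1–4 and has a solution within distance $R$ of $c_0$.

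## 4. Randomized algorithm

The algorithm keeps a center $a_n$ and one convex function for each summand. At each iteration it updates one of these $N+1$ objects, chosen at random. Stored functions are only averaged, so every subproblem is strongly convex.

**Algorithm 1.**

**Initialization.** Choose $w\in C$ and $0<\lambda\le\sqrt N/(8L)$. Put $a_0=w$, $f_i^0=F_i(w,\cdot)$ for $i=1,\dots,N$, and $n=0$.

**Step 1.** Compute
$$x_n=\operatorname{prox}_{m_n}a_n,\qquad\text{where } m_n=\frac\lambda N\sum_{i=1}^Nf_i^n .$$

**Step 2.** Draw $i$ uniformly from $\{0,1,\dots,N\}$, independently of the past.

**Step 3.** If $i\ge1$, put $f_i^{n+1}=F_i(x_n,\cdot)$. If $i=0$, put $a_{n+1}=\frac12a_n\oplus\frac12x_n$. Leave the other objects unchanged, increase $n$ by one and return to step 1.

The initialization uses $N$ calls, and each iteration uses at most one. Throughout this section we assume conditions 1–3. Fix $z\in C$ and put

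$$\Phi_n=m_n+\tfrac12d^2(\cdot,a_n),\qquad V_n=\Phi_n(z)-\Phi_n(x_n),\qquad \rho_n=d(x_n,a_n),$$

$$\Delta_n=\frac1{NL^2}\sum_{i=1}^N\|F_i(a_n,\cdot)-f_i^n\|^2,\qquad W_n=V_n+\tfrac12d^2(z,a_n)+\tfrac1{16}\Delta_n .$$

By (7), the number $B_n=V_n-\frac12d^2(z,x_n)$ is nonnegative. Let $\mathbb E_n$ denote expectation conditional on the draws made before iteration $n$.

**Lemma 2.** For every $z\in C$ and $n\ge0$,

$$(N+1)\,(\mathbb E_nW_{n+1}-W_n)\le\lambda F(x_n,z)-B_n-\tfrac18\rho_n^2-\tfrac1{64}\Delta_n. \tag{9}$$

**Proof.** We omit the index $n$ and mark updated quantities by $+$. The left side of (9) is the sum of $W^+-W$ over the $N+1$ possible draws. By the definition of $V$,

$$m(z)-m(x)=V-\tfrac12d^2(z,a)+\tfrac12\rho^2. \tag{10}$$

Let $i\ge1$. Then $\Phi^+=\Phi+h_i$, where $h_i=\frac\lambda N(F_i(x,\cdot)-f_i)$. By (7), for all $y\in C$,

$$\Phi^+(y)\ge\Phi(x)+h_i(x)+\tfrac12d^2(x,y)-\|h_i\|\,d(x,y)\ge\Phi(x)+h_i(x)-\tfrac12\|h_i\|^2 .$$

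Hence $V^+-V\le h_i(z)-h_i(x)+\frac12\|h_i\|^2$. We have $\sum_ih_i=\lambda F(x,\cdot)-m$. Comparing both $F_i(x,\cdot)$ and $f_i$ with $F_i(a,\cdot)$, we also get

$$\tfrac12\sum_i\|h_i\|^2\le\frac{\lambda^2L^2}N(\rho^2+\Delta)\le\tfrac1{64}(\rho^2+\Delta).$$

The increments of $\Delta$ over the draws $i\ge1$ add up to at most $\rho^2-\Delta$. By (10), these draws contribute at most

$$\lambda F(x,z)-V+\tfrac12d^2(z,a)-\tfrac12\rho^2+\tfrac1{64}(\rho^2+\Delta)+\tfrac1{16}(\rho^2-\Delta). \tag{11}$$

Now let $i=0$. Since $d(y,a)\le d(y,a^+)+\rho/2$, we have $\frac12d^2(y,a)\le d^2(y,a^+)+\rho^2/4$. Therefore

$$m(y)+d^2(y,a^+)\ge\Phi(y)-\tfrac14\rho^2\ge m(x)+\tfrac14\rho^2,$$

with equality at $y=x$. So $x$ minimizes the 2-strongly convex function $m+d^2(\cdot,a^+)$. Writing $s=d(x,y)$ and applying (7), we obtain

$$\Phi^+(y)\ge m(x)+\tfrac14\rho^2+s^2-\tfrac12\big(s+\tfrac\rho2\big)^2=m(x)+\tfrac12\big(s-\tfrac\rho2\big)^2\ge m(x).$$

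Thus $V^+\le m(z)-m(x)+\frac12d^2(z,a^+)$. By (5),

$$d^2(z,a^+)\le\tfrac12d^2(z,a)+\tfrac12d^2(z,x)-\tfrac14\rho^2 .$$

Minkowski's inequality gives $\sqrt{\Delta^+}\le\sqrt\Delta+\rho/2$, so $\Delta^+-\Delta\le\frac12\Delta+\frac34\rho^2$. Using (10) again, the draw $i=0$ contributes at most

$$\tfrac12d^2(z,x)-\tfrac12d^2(z,a)+\tfrac14\rho^2+\tfrac1{16}\big(\tfrac12\Delta+\tfrac34\rho^2\big). \tag{12}$$

The sum of (11) and (12) is the right side of (9). ■

**Lemma 3.** We have $d(x_n,z)\le\sqrt{2W_n}$ and

$$\lambda\,r(x_n)\le\rho_n+\lambda L\big(\rho_n+\sqrt{\Delta_n}\big)\le(2+6\lambda L)\sqrt{W_n}.$$

**Proof.** The first bound follows from $B_n\ge0$. By Lemma 1, $m_n(y)-m_n(x_n)\ge-\rho_nd(x_n,y)$. By condition 3, $\|\lambda F(x_n,\cdot)-m_n\|\le\lambda L(\rho_n+\sqrt{\Delta_n})$. Together these give the first estimate of $r(x_n)$. Finally, $\Delta_n\le16W_n$ and $\rho_n^2\le2d^2(z,x_n)+2d^2(z,a_n)\le4W_n$. ■

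We first obtain a randomized counterpart of the weak convergence theorems of [1].

**Theorem 1.** Suppose that conditions 1–3 hold and $S\ne\varnothing$. Let $F$ be pseudomonotone, meaning that $F(x,y)\ge0$ implies $F(y,x)\le0$, and let each $F(\cdot,y)$ be weakly upper semicontinuous. Then, almost surely, $r(x_n)\to0$ and the sequence $(x_n)$ of Algorithm 1 converges weakly to a point of $S$.

**Proof.** Let $z\in S$, so that $F(x_n,z)\le0$. By (9), $(W_n)$ is a nonnegative supermartingale and $\sum_n\mathbb E(B_n+\rho_n^2+\Delta_n)<\infty$. Hence, almost surely, $W_n$ converges, $(x_n)$ is bounded and $B_n,\rho_n,\Delta_n\to0$. It follows that $W_n-d^2(x_n,z)\to0$, so $d(x_n,z)$ converges. Lemma 3 gives $r(x_n)\to0$. By weak upper semicontinuity, every weak cluster point belongs to $S$.

Each $x_n$ has finitely many possible values. The closed convex hull $C_0$ of all these values is therefore separable, and it contains all weak cluster points. Apply the preceding argument to a countable dense subset of $S\cap C_0$. Almost surely, $d(x_n,z)$ then converges for all $z\in S\cap C_0$ simultaneously. Opial's argument completes the proof. ■

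**Theorem 2.** Suppose that conditions 1–3 hold and that $F(x,z)\le-\frac\mu2d^2(x,z)$ for some $z\in C$ and all $x\in C$, where $0<\lambda\mu\le1$. Put

$$E_n=\big(d(w,z)+\lambda r(w)\big)\exp\Big(-\frac{\lambda\mu n}{16(N+1)}\Big).$$

Then Algorithm 1 satisfies $\|d(x_n,z)\|_2\le\sqrt2\,E_n$ and $\|\lambda r(x_n)\|_2\le(2+6\lambda L)E_n$.

**Proof.** We have $W_n\le B_n+\frac32d^2(z,x_n)+\rho_n^2+\frac1{16}\Delta_n$. So the right side of (9) is at most $-\lambda\mu W_n/8$.

Next, $\Delta_0=0$, $F(w,z)\le0$ and $\min\Phi_0\ge-\frac12\lambda^2r(w)^2$. Thus $W_0\le d^2(w,z)+\frac12\lambda^2r(w)^2$. Hence $\mathbb EW_n\le E_n^2$, and Lemma 3 applies. ■

## 5. Regularized randomized algorithm

From now on conditions 1–4 hold. For $c\in C$ and $\mu>0$ put

$$G_i(x,y)=F_i(x,y)+\tfrac\mu2\big(d^2(y,c)-d^2(x,c)\big),\qquad G=\frac1N\sum_iG_i .$$

These bifunctions satisfy conditions 1–4 with the same $L$. By convexity, the residual at $x$ is determined by the points $y$ near $x$. Therefore

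$$r_G(x)\le r(x)+\mu\,d(x,c),\qquad r(x)\le r_G(x)+\mu\,d(x,c). \tag{13}$$

**Lemma 4.** The equilibrium problem for $G$ has a unique solution $z=J_\mu c$. For all $u\in C$,

$$G(u,z)\le-\tfrac\mu2d^2(u,z),\qquad r(z)^2\le\mu^2d^2(z,c)\le r(u)^2+\mu^2d^2(u,c). \tag{14}$$

**Proof.** Take $0<\gamma<1/L$ and $b\in C$. By Lemma 1, the map $x\mapsto\operatorname{prox}_{\gamma G(x,\cdot)}b$ is a contraction of $C$. Denote its fixed point by $Tb$. For $x=Tb$ and $x'=Tb'$, inequality (7) gives

$$\gamma G(x,x')+\tfrac12d^2(x',b)-\tfrac12d^2(x,b)\ge\tfrac{1+\gamma\mu}2d^2(x,x').$$

Add the symmetric inequality and use monotonicity and (6). We get $(1+\gamma\mu)d(x,x')\le d(b,b')$. Thus $T$ has a fixed point $z$, and $G(z,\cdot)\ge0$ by Lemma 1.

Now (7) gives $G(z,u)\ge\frac\mu2d^2(z,u)$. Monotonicity yields the first part of (14), and hence uniqueness. The bound $r(z)\le\mu d(z,c)$ follows from (13). Finally, by (8),

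$$\tfrac\mu2\big(d^2(z,c)-d^2(u,c)\big)\le F(z,u)-\tfrac\mu2d^2(z,u)\le\frac{r(u)^2}{2\mu}.\qquad■$$

Let $\mathcal A(c,\mu,w,n)$ denote the point $x_n$ produced by Algorithm 1 for the bifunctions $G_i$, started at $w$, with fresh random draws.

The term $\lambda r(w)$ in Theorem 2 may be as large as $\sqrt NR$, and removing it costs order $N\log N$ calls. To avoid paying this at every stage, we prepare one good starting point $w$ and use it for all stages.

**Algorithm 2.**

**Initialization.** Given $c_0\in C$, $R>0$ and $\varepsilon>0$, put

$$\lambda=\min\Big\{\frac{\sqrt N}{8L},\frac R\varepsilon\Big\},\qquad K=\Big\lceil\log_2\frac{2R}{\lambda\varepsilon}\Big\rceil,\qquad\Gamma=6(1+\lambda L),$$

$$n_*=\lceil32(N+1)\ln\Gamma\rceil,\qquad\mu_k=\frac{2^{k-K}}\lambda,\qquad n_k=16(N+1)\,2^{K-k}(2k+5).$$

**Step 1.** Compute $v=\operatorname{prox}_{F(c_0,\cdot)/L}c_0$.

**Step 2.** Compute $w=\mathcal A(c_0,1/\lambda,v,n_*)$.

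**Step 3.** For $k=0,\dots,K-1$ compute $c_{k+1}=\mathcal A(c_k,\mu_k,w,n_k)$.

**Step 4.** Return $\hat x=\mathcal A(c_K,\mu_K,w,n_K+n_*)$.

**Theorem 3.** Suppose that conditions 1–4 hold, that some solution lies within distance $R$ of $c_0$, and that $\kappa=LR/\varepsilon\ge2$. Then Algorithm 2 achieves $\mathbb E\,r(\hat x)^2\le\varepsilon^2$. It makes $O(N\log\kappa+\sqrt N\kappa)$ calls, with an absolute constant.

**Proof.** Let $z\in S$ satisfy $d(z,c_0)\le R$. By Remark 1,

$$F(c_0,z)-F(c_0,v)\le-F(z,v)+LR\,d(v,z)\le LR\,d(v,z).$$

So (7) gives $d^2(v,c_0)\le R^2+2R\,d(v,z)-d^2(v,z)\le2R^2$. By Lemma 1 and Remark 1, $r(v)\le2L\,d(v,c_0)\le3LR$.

Consider step 2, and put $z'=J_{1/\lambda}c_0$. By (14), $d(z',c_0)\le R$. By (13), $d(v,z')+\lambda r_G(v)\le\Gamma R$. Theorem 2 now gives $\|d(w,z')\|_2\le R$ and $\|\lambda r_G(w)\|_2\le R$. Consequently,

$$\|d(w,c_0)\|_2\le2R,\qquad\|\lambda r(w)\|_2\le3R. \tag{15}$$

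Put $z_k=J_{\mu_k}c_k$ and $\nu_k=\mu_kd(z_k,c_k)$. By (14),

$$\nu_0\le\mu_0R,\qquad\nu_{k+1}^2\le\nu_k^2+\mu_{k+1}^2d^2(c_{k+1},z_k). \tag{16}$$

We prove by induction that

$$\|d(c_{l+1},z_l)\|_2\le4^{-l-1}R,\qquad l=0,\dots,K-1. \tag{17}$$

Suppose that (17) holds for $l<k$, where $k\le K$. Then (16) gives $\mathbb E\nu_l^2\le\frac43\mu_0^2R^2$ for $l\le k$. Equivalently, $\|d(z_l,c_l)\|_2\le\sqrt{4/3}\,2^{-l}R$. Summing along the chain $c_0,z_0,c_1,z_1,\dots$, we find that $\|d(c_k,c_0)\|_2$ and $\|d(z_k,c_0)\|_2$ are at most $3R$.

For the bifunction $G$ of stage $k$, (13) and (15) give

$$\big\|d(w,z_k)+\lambda r_G(w)\big\|_2\le\big\|d(w,z_k)+\lambda r(w)+d(w,c_k)\big\|_2\le13R. \tag{18}$$

If $k<K$, apply Theorem 2 conditionally on $w$ and $c_k$. It yields

$$\|d(c_{k+1},z_k)\|_2\le13\sqrt2\,e^{-2k-5}R\le4^{-k-1}R,$$

which completes the induction.

In step 4 we have $\lambda\mu_K=1$, so (13) gives

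$$r(\hat x)\le\lambda^{-1}\big(\lambda r_G(\hat x)+d(\hat x,z_K)\big)+\nu_K .$$

By (18) with $k=K$ and Theorem 2,

$$\|r(\hat x)\|_2\le\frac{13e^{-2K-5}R}{\lambda\Gamma}+\sqrt{4/3}\,\mu_0R\le2\mu_0R\le\varepsilon .$$

The number of calls is at most $(K+3)N+2n_*+\sum_{k\le K}n_k$. Since $\sum_k(2k+5)2^{-k}<\infty$, this is $O(N\ln\Gamma+N2^K)$. It remains to note that $\Gamma\le6(1+\kappa)$ and $2^K\le4+32\kappa/\sqrt N$. ■

## 6. Lower bounds

We construct one family of problems for each term of (4). In both families the space is compact and known to the algorithm, and the problem is drawn at random from a finite set. After conditioning on its random bits, we may regard the algorithm as deterministic. A lower bound on the average residual then holds for at least one fixed problem. Words below have letters in $\{1,\dots,M\}$, where $M$ is large.

**Lemma 5.** Let $N,T\ge1$ be integers. If $\kappa\ge64\sqrt N\,T$, then $\operatorname{Comp}(N,\kappa)>NT/2$.

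**Proof.** *The space.* Let $Y_0$ be a point. Obtain $Y_{k+1}$ by gluing $M$ copies of $[0,\infty)\times Y_k$ at their origins. A point of the Hadamard space $Y_T$ is a vector $x\in[0,\infty)^T$ together with a word of length $T$. If the tail $x_{\ge k}=(x_k,\dots,x_T)$ vanishes, the letters from position $k$ on are immaterial. When a definite word is needed, we set them equal to 1.

Points with a common word form a Euclidean cell. Suppose that the words of $x$ and $y$ first differ at position $k$. Along $[x,y]$ the first $k-1$ coordinates change affinely. The tail moves at constant speed from $x_{\ge k}$ radially to zero, and then radially to $y_{\ge k}$. It follows that

$$Y=\{x\in Y_T:\ 1\ge x_1\ge\dots\ge x_T\ge0\}$$

is convex.

*The bifunction.* Fix a secret word $\omega$. For $x\in Y$, let $k$ be the first position where the word of $x$ differs from $\omega$, with $k=T+1$ if there is none. For $1\le j\le T$ define

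$$p_j(x)=\begin{cases}x_j,&j<k,\\0,&j\ge k,\end{cases}\qquad q_j(x)=\begin{cases}|x_{\ge k}|,&j=k,\\0,&j\ne k.\end{cases}$$

These values do not depend on the immaterial letters. Put $p_0=1$ and $p_{T+1}=q_{T+1}=0$. With sums over $1\le j\le T$, let

$$\begin{aligned}H_\omega(x,y)={}&\sum_j\big[p_j(x)p_{j-1}(y)-p_{j-1}(x)p_j(y)\big]+2\sum_j\big[p_{j-1}(x)q_j(y)-q_j(x)p_{j-1}(y)\big]\\&+\sum_jq_j(x)\Big[2\sum_{l<j}q_l(y)+q_j(y)-q_j(x)\Big].\end{aligned}$$

At each point at most one $q_j$ is nonzero. Hence $H_\omega(x,x)=0$ and

$$H_\omega(x,y)+H_\omega(y,x)=-\Big(\sum_jq_j(x)-\sum_jq_j(y)\Big)^2\le0 .$$

The maps $p:Y\to\ell_2$ and $q:Y\to\ell_1$ are 1-Lipschitz on each cell, hence on $Y$. Estimating the three sums separately gives

$$\|H_\omega(x,\cdot)-H_\omega(x',\cdot)\|\le(2+4+2)\,d(x,x').$$

*Convexity.* Up to a constant, $H_\omega(x,\cdot)$ equals $g=\sum_j(\alpha_jp_j+\beta_jq_j)$, where

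$$\alpha_j=p_{j+1}(x)-p_{j-1}(x)-2q_{j+1}(x),\qquad\beta_j=2p_{j-1}(x)+q_j(x)+2\sum_{l>j}q_l(x). \tag{19}$$

All $\beta_j$ are nonnegative, so $g$ is convex on each cell. Since $p_j(x)$ is nonincreasing in $j$, telescoping gives $\sum_{j=k}^l\alpha_j\ge-\beta_k$ for all $l\ge k$.

Consider a geodesic between cells whose words first differ at $k$. If their common prefix first departs from $\omega$ at some $l<k$, then $g$ is an affine function plus $\beta_l|y_{\ge l}|$ along the geodesic. This is convex.

Otherwise, on each of the two segments of the geodesic, $g$ is a common affine function plus $\gamma|y_{\ge k}|$. We must show that the two coefficients $\gamma$ have a nonnegative sum. At least one of the two words differs from $\omega$ at $k$, and there $\gamma=\beta_k$. On the other segment, $\gamma\ge\sum_{j=k}^l\alpha_ju_j$ for some $l\ge k-1$ and $1\ge u_k\ge u_{k+1}\ge\dots\ge0$. Summation by parts gives $\gamma\ge-\beta_k$. Thus $g$ is convex.

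*The problem.* Take $C=Y^N$, independent uniform words $\omega^1,\dots,\omega^N$, and

$$F_i(x,y)=N\,H_{\omega^i}(x^i,y^i).$$

Conditions 1–4 hold with $L=8\sqrt N$. Let $z^i$ be the vector $(1,\dots,1)$ with the word $\omega^i$. Then

$$H_{\omega^i}(z^i,y)\ge1-p_T(y)\ge0, \tag{20}$$

so $z\in S$. We take the origin as $c_0$ and put $R=\sqrt{NT}$.

*Counting calls.* Suppose that at most $NT/2$ calls are made. After the $t$-th call to index $i$, for $t\le T$, disclose the letter $\omega^i_t$. Call the query lucky if the $t$-th letter of $x^i$ equals $\omega^i_t$.

For a query that is not lucky, the coefficients (19) vanish for $j>t$, and the answer is determined by the disclosed letters. So, until the first lucky query, each query is lucky with conditional probability at most $1/M$. Likewise, if index $i$ is called fewer than $T$ times, the last letter of $\hat x^i$ is correct with conditional probability $1/M$.

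Take $M\ge4(NT+N)$. With probability at least $3/4$ none of these coincidences occurs. In that case $p_T(\hat x^i)=0$ for at least $N/2$ indices, and (20) gives $F(z,\hat x)\ge N/2$. Since $d(z,\hat x)\le2R$, inequality (8) yields

$$\mathbb E\,r(\hat x)\ge\frac34\cdot\frac N{4R}=\frac34\cdot\frac{LR}{32\sqrt N\,T}>\frac{LR}\kappa.\qquad■$$

In the second construction the solution lies behind $T$ consecutive blocks of branching walls. At each wall only half of the summands indicate the correct branch, and every half of the summands misses some wall of each block.

**Lemma 6.** Let $N$ be even and $T\ge1$ an integer. If $\kappa>2^{19+3T}$, then $\operatorname{Comp}(N,\kappa)>NT/2$.

**Proof.** *The space.* Put $b_k=4^{-k}$, $t_k=1-2^{-k}$ and $\eta=8^{-T-1}$. For small $\theta>0$ consider the Euclidean polytope

$$Q=\Big\{(t,s)\in[0,1]\times\mathbb R^N:\ \sum_is_i=0,\ \ |s_i|\le\theta(1-t)\ \ \forall i\Big\}.$$

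Arrange positions $j=1,2,\dots$ in $T$ consecutive blocks of length $\binom N{N/2}$. Assign vectors $e^j$ so that each block lists all vectors of $\{-1,1\}^N$ with zero sum. Choose a strictly increasing sequence $(\tau_j)$ with $\tau_j\in(t_k,t_k+\eta/2)$ for $j$ in block $k$. For such $j$ put

$$\delta_j(t,s)=t-\tau_j+\theta b_k\langle e^j,s\rangle,\qquad \mathbf n_j=\nabla\delta_j=(1,\theta b_ke^j).$$

We call $Q\cap\{\delta_j=0\}$ wall $j$, and say that a point is beyond it if $\delta_j>0$. Fix $\theta$ so small that the following properties hold:

- the walls are disjoint and occur in the order of their indices;
- for $j$ in block $k$, wall $j$ lies in $\{t>t_k\}$, and $|\delta_j-(t-t_k)|\le\eta$ on $Q$;
- $\langle \mathbf n_j,\mathbf n_l\rangle\ge\frac12$ and $|\mathbf n_j|\le2$ for all $j,l$, and $Q$ lies within distance 2 of the origin.

Take a copy $Q_\sigma$ of $Q$ for each word $\sigma$ with one letter per position. If $\sigma$ and $\sigma'$ first differ at $j$, identify the parts $\{\delta_j\le0\}$ of their copies. Adding the copies one at a time and applying Reshetnyak's theorem, we see that the resulting space $C$ is a Hadamard space.

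Motion in the direction $-\mathbf n_j$ preserves the constraints on $s$. So the orthogonal projection onto $\{\delta_j=0\}$ of a point of $Q$ beyond wall $j$ belongs to $Q$. Consequently every geodesic of $C$ is of one of two kinds. Either it is a segment in one copy, or it consists of two segments in copies $Q_\sigma$, $Q_{\sigma'}$ that meet at the wall $j$ where the words first differ and obey the law of reflection there.

This gives a test for convexity. Let $g:C\to\mathbb R$ be convex on each copy and affine immediately beyond each wall. Then $g$ is convex provided that, for all such $\sigma,\sigma',j$, its one-sided derivatives at wall $j$ satisfy

$$\partial_{\mathbf n_j}g|_{Q_\sigma}+\partial_{\mathbf n_j}g|_{Q_{\sigma'}}\ge0. \tag{21}$$

Indeed, at the break point the tangential contributions to the jump of the derivative cancel.

*Convex functions.* To every proper prefix assign an independent uniform letter, called its pointer. A word $\sigma$ has an *error* at $j$ if $\sigma_j$ differs from the pointer of $\sigma_1\dots\sigma_{j-1}$. Define functions on $Q_\sigma$ as follows.

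- $D_l=\max\{\delta_j,0\}$ if the first error of $\sigma$ is at a position $j$ in block $l$. Otherwise $D_l=0$.
- $P_{ik}=\max\{\delta_j,0\}$ if $\sigma$ has no errors before block $k$ and $j$ is its first error among the positions of block $k$ with $e_i^j=-1$. Otherwise $P_{ik}=0$.

These definitions are compatible with the identifications. Let $\phi_k$ be the continuous function of $t$ with slope $-b_k$ for $t<t_{k+1}$ and slope $b_{k+1}$ for $t>t_{k+1}$. Choose the additive constants so that $\phi_{k+1}(t_k)=\phi_k(t_k)$. For $1\le k\le T$ put

$$g_{ik}=\frac{s_i}\theta+\phi_k(t)+\sum_{l<k}(4b_l+b_k)D_l+12b_kP_{ik}.$$

We refer to the terms containing $D_l$ or $P_{ik}$ as penalties.

The function $g_{ik}$ is convex on each copy. Let us check (21) at a wall $j$ in block $l$. Penalties always contribute nonnegatively, and the first two terms contribute $2(b_le_i^j+\phi_k')$. This is nonnegative if $l>k$, and also if $l=k$ and $e_i^j=1$. In the remaining cases it is at least $-4b_l$, and there are two possibilities.

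If the common prefix has already produced a penalty, that penalty has coefficient at least $4b_l$ and is present on both copies. Otherwise one of the two words has an error at $j$, which produces a penalty $\gamma\delta_j$ with $\gamma\ge4b_l$. Either way the penalties contribute at least $4b_l$. Thus $g_{ik}$ is convex.

*Switching between the functions.* For $k<T$ we have $\|g_{i,k+1}-g_{ik}\|\le41b_k$. Indeed, $\phi_{k+1}-\phi_k$ contributes at most $b_k$, and on each copy the coefficients of the penalties in the difference have absolute values summing to at most $(5+3+12)b_k$. Put

$$\psi_k=\frac1N\sum_i(g_{i,k+1}-g_{ik}).$$

For $k\le T$, let $U_k$ consist of the points beyond the last wall of block $k$ whose words have no errors in blocks $1,\dots,k$. A point outside $U_k$ is of one of two types:

(a) all $D_l$ and $P_{il}$ vanish at it, and $t\le t_k+\eta$;

(b) it lies beyond the wall $j$ of the first error of its word, and $j$ is in a block $l\le k$. In this case $\delta_j\ge t-t_k-\eta$.

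In case (b), the penalties contribute at most $-(b_k-b_{k+1})\delta_j$ to $\psi_k$. For $l<k$ this is immediate. For $l=k$ it holds because $P_{ik}=\delta_j$ for at least half of the indices $i$. Moreover, $\phi_{k+1}-\phi_k\le(b_k-b_{k+1})(t-t_k)$ for all $t$. Hence in both cases

$$\psi_k\le\eta\quad\text{outside }U_k. \tag{22}$$

For $t\ge t_{k+1}$ the slope of $\phi_{k+1}-\phi_k$ is at least $-2b_{k+1}$. Therefore

$$\psi_k\ge\phi_{k+1}-\phi_k\ge(b_k-3b_{k+1})2^{-k-1}=8^{-k-1}\quad\text{on }U_k\cap\{t\ge t_{k+1}\}. \tag{23}$$

Let $\chi_k$ be the truncation of $2\cdot8^{k+1}\psi_k-1$ to $[0,1]$. It vanishes outside $U_k$ and equals 1 on the set in (23), which contains $U_{k+1}$. Thus $\chi_{k+1}\le\chi_k$. Also, $\chi_k$ depends only on the pointers for blocks $1,\dots,k$, because the functions $P_{i,k+1}$ vanish outside the set in (23).

*The problem.* Define

$$g_i^x=g_{i1}+\sum_{k=1}^{T-1}\chi_k(x)\,(g_{i,k+1}-g_{ik}),\qquad F_i(x,y)=g_i^x(y)-g_i^x(x). \tag{24}$$

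The function $g_i^x$ is a convex combination of $g_{i1},\dots,g_{iT}$, so conditions 1 and 2 hold. Condition 3 holds with $L=2^{15}$, since

$$\sum_{k\ge1}2\cdot8^{k+1}(41b_k)^2=16\cdot41^2<2^{15}.$$

Condition 4 holds because $\chi_k$ is a nondecreasing function of $\psi_k$:

$$F(x,y)+F(y,x)=-\sum_k\big(\chi_k(x)-\chi_k(y)\big)\big(\psi_k(x)-\psi_k(y)\big)\le0 .$$

Let $z=(t_{T+1},0)$ in the copy without errors. All $\chi_k(z)$ equal 1, and $\sum_is_i=0$ on $C$. Hence $F(z,\cdot)$ is $\phi_T-\min\phi_T$ plus nonnegative penalties, and $z\in S$. We take the origin as $c_0$ and put $R=1$.

For $y\notin U_T$, both (a) and (b) give $F(z,y)\ge b_T(t_{T+1}-t_T-\eta)\ge8^{-T}/4$. Since $d(z,y)\le3$, inequality (8) implies

$$r(y)\ge8^{-T}/12\quad\forall y\notin U_T. \tag{25}$$

*Counting calls.* Divide $NT/2$ calls into $T$ phases of $N/2$ calls, and consider the following simulated oracle. At the start of phase $k$ it discloses all pointers for earlier blocks. At a call $(i,x)$ it discloses all pointers for the positions $j$ of block $k$ with $e_i^j=-1$. It answers by (24), with $\chi_l$ replaced by zero for $l\ge k$. This answer depends only on disclosed pointers, and it is the true answer if $x\notin U_k$.

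At any moment of phase $k$, including its end, at most $N/2$ indices have been called in that phase. So some position $j$ of block $k$ has $e_i^j=1$ for all of them. The pointers for this position are still uniform and independent of the history. Hence each query of phase $k$ lies in $U_k$ with conditional probability at most $1/M$. The same holds for the output and $U_T$.

Take $M\ge4(NT+1)$. With probability at least $3/4$, the simulated and true runs coincide and $\hat x\notin U_T$. By (25),

$$\mathbb E\,r(\hat x)\ge8^{-T}/16=2^{-19-3T}LR>LR/\kappa.\qquad■$$

We can now state the main result.

**Theorem 4.** There are absolute constants $0<\gamma_1<\gamma_2$ such that, for all $N\ge1$ and $\kappa\ge2^{24}$,

$$\gamma_1\big(N\log\kappa+\sqrt N\kappa\big)\le\operatorname{Comp}(N,\kappa)\le\gamma_2\big(N\log\kappa+\sqrt N\kappa\big).$$

**Proof.** The upper bound is Theorem 3.

For odd $N\ge3$, append a zero summand to the problem of Lemma 6 with $N-1$ summands. This preserves conditions 1–4 and reduces residuals by a factor of less than 2. So, for every $N\ge2$, the largest integer $T$ with $\kappa>2^{20+3T}$ gives $\operatorname{Comp}(N,\kappa)=\Omega(N\log\kappa)$.

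If $\kappa\ge64\sqrt N$, Lemma 5 with $T=\lfloor\kappa/(64\sqrt N)\rfloor$ gives $\operatorname{Comp}(N,\kappa)\ge\sqrt N\kappa/256$. This also settles the case $N=1$. If $\kappa<64\sqrt N$, then $N\ge2$ and $\sqrt N\kappa<64N$, so the first bound suffices. ■

**Remark 2.** A method that accesses the problem only through whole functions $F(x,\cdot)$ spends $N$ calls on each of them. By Lemma 5 for one summand it needs $\Omega(\kappa)$ such functions, and hence $\Omega(N\kappa)$ calls. This applies in particular to the algorithms of [1].

## 7. Modification of Algorithm 1 for special problems

In general, step 1 minimizes a sum of $N$ stored functions, and Theorem 4 does not measure this work. In the following cases it simplifies. In each of them we assume that the conditions of the relevant theorem hold.

*Variational inequalities.* Let $F_i(x,y)=\langle A_ix,y-x\rangle$ in a Hilbert space. The algorithm stores the latest computed value $u_i^n$ of each $A_i$. Step 1 is the projection

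$$x_n=P_C\Big(a_n-\frac\lambda N\sum_iu_i^n\Big),$$

and one term of the sum changes at a time.

*Positive definite matrices.* Let $C$ be a closed convex subset of the manifold of positive definite matrices with the affine-invariant metric. Let

$$F_i(x,y)=\operatorname{tr}\big(A_i(x)(y-x)\big)+\operatorname{tr}\big(B_i(x)(y^{-1}-x^{-1})\big),$$

where $A_i(x)$ and $B_i(x)$ are positive semidefinite. These functions are geodesically convex in $y$. The subproblem of step 1 depends on the stored functions only through two running averages of matrices, so its size does not grow with $N$. The averages remain positive semidefinite, whereas the matrices in the estimator (3) can be indefinite.

*Games.* Let $C=C_1\times\dots\times C_N$, and let player $i$ minimize $\ell_i(x_i,x_{-i})$ over $x_i\in C_i$. Put

$$F_i(x,y)=N\big(\ell_i(y_i,x_{-i})-\ell_i(x_i,x_{-i})\big).$$

Step 1 separates over the players. After a draw $i\ge1$, only player $i$ moves, to $\operatorname{prox}_{\lambda\ell_i(\cdot,x_{-i})}a_i$. After the draw $i=0$, all players recompute their proximal points from their stored functions. An iteration therefore requires fewer than two one-player proximal steps on average.

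## 8. Conclusions

For monotone finite-sum equilibrium problems satisfying conditions 1–4, the randomized oracle complexity over all Hadamard spaces is of order $N\log\kappa+\sqrt N\kappa$ when $\kappa$ exceeds an absolute constant. The method that attains it uses only proximal steps and midpoints, and its constants do not depend on dimension or curvature. The basic algorithm also gives a randomized counterpart of the weak convergence theorems of [1], under the stronger Lipschitz condition 3.

Some questions remain. Unlike the algorithms of [1], ours need the constant $L$, and Algorithm 2 also needs $R$. The spaces in the lower bounds are polyhedral and depend on $N$ and $\kappa$, and the functions $F_i(x,\cdot)$ in Lemma 6 have very large Lipschitz constants. We do not know whether the term $N\log\kappa$ is necessary on the manifold of positive definite matrices, or for nonlinear bifunctions in Hilbert space.
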